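# SOLVABILITY OF STOCHASTIC OPTIMIZATION PROBLEMS – NONCOMPACT CASE

Claude

*Autonomous unpublished manuscript*

We determine the decision spaces on which an optimal solution of every stochastic optimization problem can be consistently estimated from i.i.d. data whenever one exists. For continuous losses on a complete separable metric space, this is possible if and only if the space is σ-compact. For continuous convex losses on a separable Banach space, it is possible if and only if the space is reflexive. Unbounded losses are admitted if they have an envelope with a finite moment of order greater than one. For bounded lower semicontinuous losses and Borel estimators, the exact condition on a complete separable space is that it be the union of a compact set and a countable set.

The results are applied to linear regression and to Fréchet means. Every nonreflexive Banach space has an equivalent norm in which the median of three known points with unknown probabilities cannot be consistently estimated, even when it is known to be unique.

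*Keywords:* stochastic optimization, existence of consistent estimators, σ-compactness, reflexivity, M-estimator, Fréchet mean

*AMS Subject Classification:* 90C15, 90C31, 62G20, 46B10

## 1. INTRODUCTION

We study minimization of an objective $\mathsf f(x\,|\,\mu)$ which depends on an unknown probability measure $\mu$. Since Wald [24], consistency theorems have combined semicontinuity of the objective with a condition that keeps approximate solutions near a compact set, see [3, 9]. Lachout [17] showed that measurability and a prescribed structure of the data can be abandoned. Compactness remains in his Assumption A10, and in linear regression it is supplied by his balance condition R7. Results in infinite dimensions use weak or weak* compactness, or compactness hidden in the structure of the problem [10, 14, 19].

These theorems concern particular estimators. We ask how much compactness is needed if every estimator is allowed. The questions are different. Take the rationals in $[0,1]$ with the discrete metric, the loss $(x-y)^2$, and tosses $y$ of a coin with rational bias $p\in(0,1)$. The empirical minimizer is the relative frequency, and it is inconsistent in this metric. Nevertheless, a rule of Cover [5] identifies $p$ after finitely many errors.

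Call a problem solvable if one estimator is consistent for all distributions at which an optimal solution exists. For unbounded losses we admit only distributions under which an envelope has a moment of order greater than one. We prove three characterizations for a complete separable decision space $\mathcal X$.

- All problems with continuous losses are solvable if and only if $\mathcal X$ is σ-compact (Theorem 2).
- If $\mathcal X$ is a closed convex subset of a separable Banach space, all problems with continuous convex losses are solvable if and only if bounded subsets of $\mathcal X$ are relatively weakly compact (Theorem 3).
- All problems with bounded lower semicontinuous losses are solvable by Borel estimators if and only if $\mathcal X$ is the union of a compact set and a countable set (Theorem 4).

In the first two cases, our estimator converges almost surely to a single solution, and it converges in norm in the Banach space case. No uniqueness or coercivity is required. The corresponding counterexamples use only tosses of a coin and have a unique solution for every bias, so nonmeasurable estimators cannot help. The third result yields an unsolvable problem already on the real line.

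The closest earlier work concerns tests and ill-posed equations. Topological conditions for the existence of consistent estimators and tests are due to Le Cam and Schwartz [18] and Dembo and Peres [7]. Vinokurov [22] related regularizability to the first Baire class; for injective linear equations this theory leads to quasi-reflexive spaces [23]. Areces and Duchi [2] characterize convex problems by a different criterion, namely uniform convergence of the excess risk.

Our sufficiency proofs combine known ideas: the rule of the first acceptable hypothesis [5, 7], selection by nested sets [16], and Wald's local infima. In reflexive spaces they are related to Tikhonov regularization [20]. The main contribution is necessity, and with it the three characterizations, which to our knowledge are new. Nonreflexive spaces were used to encode analytic sets by Kaufman [12]. Renormings in which three points have no center are due to Konyagin [15] and Veselý [21]. In our example the center exists and is unique, but it cannot be estimated.

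We close the introduction with terminology. The sets $\mathcal X,\mathcal Y$ are nonempty complete separable metric spaces, $d$ is the metric of $\mathcal X$, and Banach spaces are real. The empirical measure of the first $t$ observations is $\mathcal E_t$.

**Definition 1.** A *program* on $\mathcal X$ consists of a space $\mathcal Y$, a Borel loss $L:\mathcal X\times\mathcal Y\to\mathbb R$ and a Borel envelope $h:\mathcal Y\to[1,\infty)$ such that every compact $K\subset\mathcal X$ admits a constant $c_K$ with
$$|L(x,y)|\le c_K\,h(y)\qquad\forall x\in K,\ y\in\mathcal Y. \tag{1}$$
For bounded $L$ we take $h=1$. We put $\mathsf f(x\,|\,\mu)=\int L(x,y)\,\mu(\mathrm dy)$ and denote the set of its minimizers by $\Phi(\mu)$. The *model* $\mathcal P$ consists of all Borel probability measures $\mu$ such that $\int h^{1+\eta}\,\mathrm d\mu<\infty$ for some $\eta>0$ and $\Phi(\mu)\neq\emptyset$.

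The program is *continuous* if every $L(\bullet,y)$ is continuous. A continuous program on a closed convex subset of a Banach space is *convex* if every $L(\bullet,y)$ is convex and (1) holds for all bounded $K$. A *coin program* has $\mathcal Y=\{0,1\}$ and exactly one minimizer for every $\mu$.

**Definition 2.** A program is *solvable* if there are Borel maps $\hat\theta_t:\mathcal Y^t\to\mathcal X$ such that $d(\hat\theta_t,\Phi(\mu))\to0$ in probability for i.i.d. observations from any $\mu\in\mathcal P$. It is *strongly solvable* if the maps can be chosen so that, for every $\mu\in\mathcal P$, they converge almost surely to a nonrandom point of $\Phi(\mu)$.

## 2. GENERAL RESULT

We begin with the general scheme of [17]. Thus $\mathcal P$ is any family of Borel probability measures on $\mathcal Y$, and $\mathsf f:\mathcal X\times\mathcal P\to[-\infty,+\infty]$ is any function. Its minimal value is $\varphi(\mu)$ and its set of minimizers is $\Phi(\mu)$. No measurability of $\mathcal P$ or $\mathsf f$ is required.

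**Assumption B1.** $G:\mathcal Y\to\ell_2$ is Borel, and every $\mu\in\mathcal P$ satisfies $\int\|G\|^{1+\eta}\,\mathrm d\mu<\infty$ for some $\eta>0$. We write $m(\mu)=\int G\,\mathrm d\mu$.

**Assumption B2.** $\mathcal K$ is a countable cover of $\mathcal X$ by nonempty sets. For every $\varepsilon>0$, each member of $\mathcal K$ is a union of members of diameter at most $\varepsilon$.

**Assumption B3.** For $\mu\in\mathcal P$ and $K\in\mathcal K$, the set $\Phi(\mu)$ is nonempty and $\Phi(\mu)\cap K$ is closed.

**Assumption B4.** If $\nu_n,\mu\in\mathcal P$, $m(\nu_n)\to m(\mu)$, and $K\in\mathcal K$ meets every $\Phi(\nu_n)$, then $K$ meets $\Phi(\mu)$.

**Theorem 1.** Let Assumptions B1 – B4 hold and put $r_t=1/\log(t+1)$. There are points $s(\mu)\in\Phi(\mu)$ and Borel maps $T_t:\ell_2\to\mathcal X$ such that $T_t(m_t)\to s(\mu)$ whenever $\mu\in\mathcal P$ and
$$\|m_t-m(\mu)\|<r_t\quad\text{for all large }t. \tag{2}$$
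In particular, $T_t(m(\mathcal E_t))\to s(\mu)$ almost surely for i.i.d. observations from any $\mu\in\mathcal P$.

*Proof.* Enumerate $\mathcal K$, and mark one point in $\mathcal X$ and in each member of $\mathcal K$. Set
$$M_K=\{m(\nu)\mid \nu\in\mathcal P,\ \Phi(\nu)\cap K\ne\emptyset\}.$$

1. Given $v\in\ell_2$ and $t$, call $K$ *accepted* if $\operatorname{dist}(v,M_K)<r_t$. Start with $K^0=\mathcal X$. Let $K^j$ be the first accepted member of $\mathcal K$ which lies in $K^{j-1}$ and has diameter at most $1/j$. Stop at $j=t$, or earlier if there is no such member. Let $T_t(v)$ be the marked point of the last set obtained. This map is Borel, because each of its countably many values is determined by countable Boolean combinations of open conditions.

2. For $\mu\in\mathcal P$, define $K^j_\mu$ by the same recursion, with "meets $\Phi(\mu)$" in place of "accepted". By B2 and B3, these sets exist for all $j$. The sets $K^j_\mu\cap\Phi(\mu)$, $j\ge1$, are nonempty, closed and decreasing, and their diameters vanish. They have a unique common point $s(\mu)$.

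3. Assume (2) and use $v=m_t$. If $K$ meets $\Phi(\mu)$, it is accepted for all large $t$. Otherwise B4 gives $\operatorname{dist}(m(\mu),M_K)>0$, and $K$ is rejected for all large $t$. Only finitely many members of $\mathcal K$ precede one of $K^1_\mu,\dots,K^j_\mu$. Hence $K^j=K^j_\mu$ for large $t$, and then $d(T_t(m_t),s(\mu))\le1/j$.

4. For i.i.d. observations, $m_t=m(\mathcal E_t)$ satisfies (2) almost surely by Lemma 6 in the Appendix. □

Suppose that $\mathcal X$ is a countable union of sets $K_n$. Intersect each $K_n$ with finitely many closed balls having rational radii and centers in a fixed countable dense set. The nonempty sets so obtained satisfy B2. We call them the *cover generated by* $(K_n)$.

**Corollary 1.** Let $\mathcal X$ be σ-compact and $\Phi(\mu)\ne\emptyset$ for all $\mu\in\mathcal P$. Suppose that
$$\limsup_n\varphi(\nu_n)\le\varphi(\mu),\qquad \liminf_n\mathsf f(x_n\,|\,\nu_n)\ge\mathsf f(x\,|\,\mu) \tag{3}$$
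whenever $\nu_n\to\mu$ weakly in $\mathcal P$ and $x_n\to x$. Then one sequence of Borel estimators converges almost surely to a point of $\Phi(\mu)$ for i.i.d. observations from every $\mu\in\mathcal P$.

*Proof.* Take continuous functions $g_i$ with $|g_i|\le1$ which determine weak convergence, and put $G=(2^{-i}g_i)_i$. Use the cover generated by countably many compact sets. By (3), limits of points of $\Phi(\nu_n)$ belong to $\Phi(\mu)$. This gives B3 and B4. □

The inequalities (3) correspond to Assumption A9 and the first part of A10 in [17], imposed here throughout $\mathcal X\times\mathcal P$. The second part of A10 has disappeared. The price is the rate (2) and a different estimator.

We return to programs in the sense of Definition 1. The next lemma is Wald's argument.

**Lemma 1.** Let $K\subset\mathcal X$ satisfy (1) and carry a metrizable topology in which every $L(\bullet,y)$ is lower semicontinuous. Let $\mathcal B$ be a countable family of nonempty subsets of $K$ containing a neighborhood base at each point, and suppose that the functions $g_B=\inf_{x\in B}L(x,\bullet)$ are Borel. Let $h$ be integrable under $\nu_n$ and $\mu$. If $\int g_B\,\mathrm d\nu_n\to\int g_B\,\mathrm d\mu$ for all $B\in\mathcal B$ and $x_n\to x$ in $K$, then
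$$\liminf_n\mathsf f(x_n\,|\,\nu_n)\ge\mathsf f(x\,|\,\mu).$$

*Proof.* For every neighborhood $B\in\mathcal B$ of $x$, the left side is at least $\int g_B\,\mathrm d\mu$. Along a decreasing neighborhood base, $g_B$ increases to $L(x,\bullet)$. Apply dominated convergence. □

**Lemma 2.** Consider a continuous program on $\mathcal X=\bigcup_nK_n$, where each $K_n$ is closed and satisfies (1). Suppose that each $K_n$ carries a compact metrizable topology $w_n$ in which every $L(\bullet,y)$ is lower semicontinuous and the traces of closed $d$-balls are closed. Then the program is strongly solvable.

*Proof.* Choose a countable base of each $w_n$, and a countable set $S$ whose trace on each $K_n$ is $d$-dense in $K_n$. The functions $g_B$ for basic sets $B$ are Borel, since the infimum may be taken over a countable $d$-dense subset of $B$. List them, together with the functions $L(x,\bullet)$, $x\in S$, as $g_1,g_2,\dots$. We have $|g_i|\le c_ih$ for some $c_i>0$, so $G=(2^{-i}g_i/c_i)_i$ satisfies B1.

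Let $\mathcal K$ be the cover generated by $(K_n)$. By dominated convergence, $\mathsf f(\bullet\,|\,\mu)$ is $d$-continuous on each $K_n$. This gives B3.

For B4, let $m(\nu_j)\to m(\mu)$ and $x_j\in\Phi(\nu_j)\cap K$. The set $K$ is $w_n$-compact for some $n$, so we may assume $x_j\to x\in K$ in $w_n$. For every $x'\in S$, Lemma 1 yields
$$\mathsf f(x\,|\,\mu)\le\liminf_j\mathsf f(x_j\,|\,\nu_j)\le\lim_j\mathsf f(x'\,|\,\nu_j)=\mathsf f(x'\,|\,\mu). \tag{4}$$
By the choice of $S$, it follows that $x\in\Phi(\mu)$. Theorem 1 applies. □

## 3. CHARACTERIZATION OF DECISION SPACES

All our impossibility proofs end with the following classical observation, cf. [7, 18]. We denote the set of irrationals in $[0,1]$ by $\mathbb J$.

**Lemma 3.** Let $A_0$ be a dense $G_\delta$ subset and $A_1$ a dense subset of a nonempty compact metric space. No sequence of continuous functions $q_t$ tends to $1$ on $A_0$ and to $0$ on $A_1$.

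In particular, suppose that the law of i.i.d. observations is carried by a fixed finite set and depends continuously on $p\in[0,1]$. Then no estimator of $\mathbb I[p\in\mathbb J]$ is consistent in probability for all $p$.

*Proof.* The closed sets $\bigcap_{t\ge n}\{q_t\ge1/2\}$ would cover $A_0$. By Baire's theorem one of them would have an interior point, and so it would meet $A_1$, which is impossible. For the second claim, let $q_t(p)$ be the probability that the estimator exceeds $1/2$. □

**Lemma 4.** There are a closed set $Z\subset\mathbb N^{\mathbb N}$ and a continuous bijection $\pi:Z\to[0,1]$ such that $\pi(z)\in\mathbb J$ if and only if $z_1=1$.

*Proof.* By Lemma 7, both $\mathbb J$ and its complement are injective continuous images of closed subsets of $\mathbb N^{\mathbb N}$. Prefix the sequences of the first set by $1$ and those of the second by $2$, and take the union. □

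**Theorem 2.** For a complete separable metric space $\mathcal X$, the following statements are equivalent:

(a) $\mathcal X$ is σ-compact.

(b) Every continuous program on $\mathcal X$ is strongly solvable.

(c) Every coin program on $\mathcal X$ with a bounded continuous loss is solvable.

*Proof.* Lemma 2, with the topology of $d$, shows that (a) implies (b). Clearly (b) implies (c).

Suppose that (a) fails. By Lemma 7 we may regard $Z$ as a closed subset of $\mathcal X$. Use Tietze's theorem to extend $\pi$ and $z\mapsto\mathbb I[z_1=1]$ to continuous functions $\tilde\pi,a:\mathcal X\to[0,1]$. Put
$$L(x,y)=(\tilde\pi(x)-y)^2+\min\{1,d(x,Z)\}.$$
For a coin with bias $p$, the objective is
$$(\tilde\pi(x)-p)^2+p(1-p)+\min\{1,d(x,Z)\}.$$
Its only minimizer is $\pi^{-1}(p)$. If $\hat\theta_t$ were consistent, then $a(\hat\theta_t)$ would be consistent for $\mathbb I[p\in\mathbb J]$, contrary to Lemma 3. □

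To reproduce this example with convex losses, we pass from $Z$ to probability measures on $Z$. The difficulty is that taking a closed convex hull could create new minimizers. A failure of weak compactness lets us prevent this.

**Lemma 5.** Let $\mathcal X$ be a closed convex subset of a Banach space $E$, not necessarily separable. Suppose that some bounded subset of $\mathcal X$ is not relatively weakly compact. Then there are a bounded closed convex set $D\subset\mathcal X$ and continuous affine functions $\ell_0,\ell_1,a$ on $E$ with the following property. For every $p\in[0,1]$, the function $(1-p)\ell_0+p\ell_1$ has a unique minimizer $x_p$ on $D$, and
$$\ell_0(x_p)=p^2,\qquad\ell_1(x_p)=(1-p)^2,\qquad a(x_p)=\mathbb I[p\in\mathbb J]. \tag{5}$$

*Proof.*

1. Let $B$ be the bounded set in question. By Lemma 8, the subset $B\times\{1\}$ of $E\times\mathbb R$ contains a basic sequence $(u_i,1)$. Extend its coefficient functionals by the Hahn–Banach theorem and evaluate them at $(x,1)$. This gives continuous affine functions $a_i$ on $E$ with $a_i(u_j)=\mathbb I[i=j]$.

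   Let $\Delta\subset\mathcal X$ be the closed convex hull of the $u_i$. Expanding $(x,1)$ in the basic sequence, we obtain
   $$a_i(x)\ge0,\qquad\sum_ia_i(x)=1,\qquad x=\sum_ia_i(x)u_i\qquad\forall x\in\Delta. \tag{6}$$
   These series converge absolutely. We may therefore relabel the indices by $\{0,1,2\}\cup(\mathbb N\times\mathbb N)$.

2. For $z\in Z$ and $\pi=\pi(z)$, define
   $$v(z)=\tfrac12\left[\pi^2u_0+(1-\pi)^2u_1+2\pi(1-\pi)u_2\right]+\sum_{n=1}^\infty2^{-n-1}u_{(n,z_n)}.$$
   The map $v:Z\to\Delta$ is bounded and continuous. Let $D$ consist of the integrals $\int v\,\mathrm d\lambda$ over all Borel probability measures $\lambda$ on $Z$. It is a convex subset of $\Delta$.

3. We show that $D$ is closed. Let $\int v\,\mathrm d\lambda_j\to x$. Then $x\in\Delta$, $a_0(x)+a_1(x)+a_2(x)=1/2$, and
   $$a_{(n,k)}(x)=2^{-n-1}\lim_j\lambda_j(z_n=k).$$
   Fatou's lemma gives $\sum_ka_{(n,k)}(x)\le2^{-n-1}$ for each $n$. Since the coefficients in (6) sum to one, all these inequalities are equalities. Thus the law of each coordinate $z_n$ under $\lambda_j$ converges to a probability measure on $\mathbb N$.

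   Given $\varepsilon>0$, we can therefore find finite sets $C_n$ with $\sup_j\lambda_j(z_n\notin C_n)\le2^{-n}\varepsilon$. The set $Z\cap\prod_nC_n$ is compact, so $(\lambda_j)$ is tight on $Z$. By Prokhorov's theorem, a subsequence converges weakly to a probability measure $\lambda$ on $Z$. Every $a_i\circ v$ is bounded and continuous, so $x$ and $\int v\,\mathrm d\lambda$ have the same coefficients. By (6), they are equal.

4. Put $\ell_0=2a_0$, $\ell_1=2a_1$ and $a=4a_{(1,1)}$. At $x=\int v\,\mathrm d\lambda$ we have
   $$(1-p)\ell_0(x)+p\ell_1(x)=p(1-p)+\int(\pi-p)^2\,\mathrm d\lambda.$$
   This is minimal exactly when $\lambda$ is the unit mass at $\pi^{-1}(p)$. Hence $x_p=v(\pi^{-1}(p))$, and (5) follows. □

**Theorem 3.** For a nonempty closed convex subset $\mathcal X$ of a separable Banach space, the following statements are equivalent:

(a) Every bounded subset of $\mathcal X$ is relatively weakly compact.

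(b) Every convex program on $\mathcal X$ is strongly solvable, with convergence in norm.

(c) Every coin program on $\mathcal X$ with convex Lipschitz losses is solvable.

In particular, all convex programs on a separable Banach space are solvable if and only if the space is reflexive.

*Proof.* Assume (a). The sets $K_n=\{x\in\mathcal X\mid\|x\|\le n\}$ are weakly compact. By separability, they are weakly metrizable. Closed balls are weakly closed, and continuous convex functions on $\mathcal X$ are weakly lower semicontinuous. Lemma 2 gives (b), which implies (c).

Suppose that (a) fails. In the notation of Lemma 5, put
$$L(x,y)=\ell_y(x)+M\operatorname{dist}(x,D),\qquad y\in\{0,1\},$$
where $M$ exceeds the Lipschitz constants of $\ell_0$ and $\ell_1$. Every point outside $D$ is strictly worse than some point of $D$. Hence $x_p$ is the only minimizer on $\mathcal X$ for bias $p$. By (5) and Lemma 3, not even the real number $a(x_p)$ can be consistently estimated. □

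In both counterexamples, the empirical problem always has a unique solution. Its objective converges to the true one uniformly on bounded sets.

For the next two results we need another parameter space. Let
$$\mathcal T=\prod_{n\ge1}\{n,n+1,\dots,\infty\},$$
where each factor is a one-point compactification. Let $A_0$ consist of the $\tau\in\mathcal T$ with all coordinates finite, and $A_1$ of those with exactly one infinite coordinate. These sets satisfy the assumptions of Lemma 3.

We shall also use a simple fact. If $o_0,o_1,\dots$ are distinct points of $\mathcal X$ without a cluster point, there are radii $\delta_n\to0$ such that the closed balls $B(o_n,\delta_n)$ are disjoint and form a locally finite family.

**Theorem 4.** For a complete separable metric space $\mathcal X$, the following statements are equivalent:

(a) $\mathcal X$ is the union of a compact set and a countable set.

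(b) Every program on $\mathcal X$ whose loss is bounded and lower semicontinuous in $x$ is solvable.

If (a) fails, there is a bounded jointly lower semicontinuous loss for which no Borel estimator is consistent on the distributions having a unique solution.

*Proof.*

1. Let $\mathcal X=K\cup N$ with $K$ nonempty and compact and $N$ countable. Let $\mathcal B$ consist of the closed balls of $K$ with rational radii and centers in a countable dense set. The functions $g_B$ are Borel by Lemma 9. Form $G$ from them and from $L(x,\bullet)$, $x\in N$, as in Lemma 2. Define $M_K$ as in Theorem 1. For $x\in N$, let $M_x$ consist of the vectors $m(\nu)$, $\nu\in\mathcal P$, for which $x$ minimizes $\mathsf f(\bullet\,|\,\nu)$ over $N$.

   Let $\mu\in\mathcal P$. If $m(\mu)$ lies in the closure of $M_x$, then $x$ minimizes $\mathsf f(\bullet\,|\,\mu)$ over $N$. If it lies in the closure of $M_K$, the argument (4) gives a point of $K$ which is at least as good as every point of $N$. By Fatou's lemma the objective is lower semicontinuous, so it attains its minimum over $K$. Hence $\Phi(\mu)$ meets $K$.

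2. If $\operatorname{dist}(m(\mathcal E_t),M_K)<r_t$, let $\hat\theta_t$ be a Borel minimizer of $\mathsf f(\bullet\,|\,\mathcal E_t)$ over $K$, given by Lemma 9. Otherwise take the first $x\in N$ with $\operatorname{dist}(m(\mathcal E_t),M_x)<r_t$, or a fixed point if there is none.

   If $\Phi(\mu)$ contains some $x'\in K$, the first alternative almost surely applies for all large $t$. Lemma 1 and the strong law for $L(x',\bullet)$ show that all cluster points of $\hat\theta_t$ lie in $\Phi(\mu)$. Compactness gives $d(\hat\theta_t,\Phi(\mu))\to0$. If $\Phi(\mu)$ misses $K$, it is exactly the set of minimizers over $N$, and $\hat\theta_t$ is almost surely eventually its first element. Thus (a) implies (b).

3. Suppose that (a) fails. By Lemma 7, $\mathcal X$ has a closed noncompact subset without isolated points. In it choose points $o_0,o_1,\dots$ and balls as above. For $n\ge1$, the $n$th ball contains a Cantor set $C_n$, which we identify with $\prod_{k\ge1}\{1,\dots,4^k\}$.

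   An observation is an array $y=(S_{n,k})_{n,k\ge1}$ of sets $S_{n,k}\subset\{1,\dots,4^k\}$. Such arrays form a compact metrizable space. Put $L(o_0,y)=1/4$. Put $L(x,y)=0$ if $x\in C_n$ and $x_k\in S_{n,k}$ for all $k$. In all other cases put $L(x,y)=1$. By local finiteness, the sublevel sets of $L$ are closed.

4. For $\xi=(\xi^n)\in\prod_nC_n$ and $\tau\in\mathcal T$, define $\mu_{\xi,\tau}$ by making all the events $\{j\in S_{n,k}\}$ independent. Such an event has probability one if $j=\xi^n_k$ and $k\ne\tau_n$, and probability $1/2$ otherwise.

   The objective vanishes at $\xi^n$ if $\tau_n=\infty$. It equals $1/4$ at $o_0$, and it is at least $1/2$ at all remaining points. Thus the unique solution is $o_0$ for $\tau\in A_0$, and it is one of the $\xi^n$ for $\tau\in A_1$.

5. We now randomize the parameter, a device used for instance in [8]. Choose all $\xi^n_k$ independently and uniformly, and let $Q^t_\tau$ be the resulting mixture of the laws $\mu_{\xi,\tau}^{\otimes t}$. It is a product, over the pairs $(n,k)$, of laws of binary $t\times4^k$ matrices. For $k=\tau_n$, the factor is the uniform law $U_k$. Otherwise it is the law $V_k$ obtained by filling one uniformly chosen column with ones.

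   The density of $V_k$ with respect to $U_k$ is
   $$4^{-k}\sum_{j=1}^{4^k}2^t\,\mathbb I[\text{column }j\text{ consists of ones}].$$
   Its variance is $(2^t-1)4^{-k}$, so $\|V_k-U_k\|\le2^{t/2-k}$ in total variation. Consequently,
   $$\|Q^t_\tau-Q^t_{\tau'}\|\le2^{t/2}\sum_{n:\ \tau_n\ne\tau'_n}\left(2^{-\tau_n}+2^{-\tau'_n}\right).$$
   Since $\tau_n,\tau'_n\ge n$, the map $\tau\mapsto Q^t_\tau$ is continuous in total variation.

6. For a Borel estimator, $q_t(\tau)=Q^t_\tau\big(d(\hat\theta_t,o_0)<\delta_0\big)$ is therefore continuous. Consistency and dominated convergence in $\xi$ would give $q_t\to1$ on $A_0$ and $q_t\to0$ on $A_1$. This contradicts Lemma 3. □

The moment condition in Theorem 2 cannot be weakened to integrability of the envelope, except on compact spaces.

**Proposition 1.** On every noncompact $\mathcal X$ there is a continuous program with countable $\mathcal Y$ for which no estimator is consistent on all distributions that have a unique solution and satisfy $\int h\,\mathrm d\mu\le2$.

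*Proof.* Take $o_n,\delta_n$ as above and put $\psi_n(x)=\max\{0,1-d(x,o_n)/\delta_n\}$. Let $\mathcal Y=\{0\}\cup\mathbb N^2$, $h(0)=1$ and $h(n,k)=2^k$. Let $H_n$ equal $2^{n+k}$ at $(n,k)$, $k\in\mathbb N$, and zero elsewhere. The loss
$$L(x,y)=1-\tfrac34\psi_0(x)-\sum_{n\ge1}\psi_n(x)\,(1-H_n(y))$$
is continuous in $x$. It satisfies (1), since a compact set meets finitely many of the balls.

Let $\mu_\tau$ put mass $2^{-n-\tau_n}$ at $(n,\tau_n)$ whenever $\tau_n<\infty$, and the remaining mass at $0$. Then $\int h\,\mathrm d\mu_\tau\le2$ and $\int H_n\,\mathrm d\mu_\tau=\mathbb I[\tau_n<\infty]$. The unique solution is $o_0$ on $A_0$, and it is some $o_n$, $n\ge1$, on $A_1$. The map $\tau\mapsto\mu_\tau$ is continuous in total variation. Apply Lemma 3 to $q_t(\tau)=\mu_\tau^{\otimes t}\big(d(\hat\theta_t,o_0)<\delta_0\big)$. □

## 4. LINEAR REGRESSION AND FRÉCHET MEANS

Let the regression parameter range over a nonempty closed subset $\Theta$ of a Banach space $E$. We observe i.i.d. pairs $(Y_i,X_i)\in\mathbb R\times E^*$ with law $\mu$, and the objective is
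$$\mathsf f(\beta\,|\,\mu)=\int\rho(y-\langle x,\beta\rangle)\,\mu(\mathrm dy,\mathrm dx).$$

**Assumption C1.** The function $\rho$ is continuous, and $|\rho(u)|\le c(1+|u|)^q$ for some $c>0$ and $q\ge0$.

**Assumption C2.** For some $\eta>0$, $\int(1+|y|+\|x\|)^{q(1+\eta)}\,\mu(\mathrm dy,\mathrm dx)<\infty$.

**Assumption C3.** The objective attains its minimum on $\Theta$.

**Theorem 5.**

(i) Let C1 hold. Suppose that $E=\mathbb R^d$, or that $E$ is separable and reflexive and both $\Theta$ and $\rho$ are convex. Then one sequence of Borel estimators converges almost surely in norm to a minimizer, for every $\mu$ satisfying C2 and C3.

(ii) Let $E$ be nonreflexive and $\rho(u)=u^2$. There are a bounded closed convex set $\Theta$ and a family of models
$$Y_i=\langle X_i,\beta_0\rangle+\mathrm e_i,\qquad\mathsf E[\mathrm e_i\,|\,X_i]=0,$$
carried by four fixed points, such that $\beta_0$ is always the unique minimizer and no estimator is consistent on the whole family.

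*Proof.* Part (i) follows from Theorems 2 and 3 with $h=(1+|y|+\|x\|)^q$.

For (ii), apply Lemma 5 with $\mathcal X=E$ and take $\Theta=D$, $\beta_0=x_p$. Choose $J\in\{0,1\}$ uniformly, and let the regressor be the linear part of $\ell_J$. Given $J$, let $Y+\ell_J(0)$ be a Bernoulli variable with mean $\ell_J(x_p)$. Up to an additive constant, the objective is
$$\tfrac12\left(\ell_0(\beta)-p^2\right)^2+\tfrac12\left(\ell_1(\beta)-(1-p)^2\right)^2.$$
It vanishes at $x_p$. Any other zero in $D$ would also minimize $(1-p)\ell_0+p\ell_1$, so there is none. By (5), the law of the data is continuous in $p$, and Lemma 3 applies to $a(x_p)$. □

Part (i) needs neither the balance condition nor the nondegeneracy of the design required in Assumption R7 of [17]. It asks more of the data than [17] does, and its estimator need not be an ε-M-estimator.

Our last result has no constraint set, and its loss is a power of the norm. For $q\ge1$, a *Fréchet $q$-mean* of $\mu$ is a minimizer of $\int(\|x-y\|^q-\|y\|^q)\,\mu(\mathrm dy)$. The case $q=1$ gives the spatial median. Strong laws for empirical Fréchet means in infinite dimensions are known under additional geometric conditions, see Jaffe [11].

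**Theorem 6.** Let $E$ be a separable Banach space and $q\ge1$.

(i) If $E$ is reflexive, one sequence of Borel estimators converges almost surely in norm to a Fréchet $q$-mean, for i.i.d. observations from every law with a finite $q$th moment. For $q=1$ no moment is needed.

(ii) If $E$ is not reflexive, it has an equivalent norm and three points with the following property. No estimator is consistent for all laws on these three points which have a unique Fréchet $q$-mean.

Thus $E$ is reflexive if and only if Fréchet $q$-means can be consistently estimated under every equivalent norm.

*Proof.* In (i), the objective is convex, continuous and coercive, so it has a minimizer. Apply Theorem 3 with $h(y)=(1+\|y\|)^{q-1}$. We prove (ii) in four steps.

1. Write $E=E_0\oplus\operatorname{span}\{b_1,b_2,b_3\}$, where $E_0$ is closed and has codimension three. The space $E_0$ is nonreflexive. Apply Lemma 5 in $E_0$, and extend $a$ continuously to $E$. Let $\Lambda_0,\Lambda_1$ be the linear parts of $\ell_0,\ell_1$.

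   Define $\phi_1,\phi_2,\phi_3\in E^*$ to be $\varepsilon\Lambda_0$, $\varepsilon\Lambda_1$ and $-\varepsilon(\Lambda_0+\Lambda_1)$ on $E_0$, and set
   $$\phi_i(b_i)=-1,\qquad\phi_i(b_j)=\tfrac12\quad(j\ne i).$$
   Then $\phi_1+\phi_2+\phi_3=0$. Choose $\varepsilon>0$ so small that $|\phi_i|\le1/8$ on $D$.

2. Let $R=\max_i\sup_{z\in D}\|z-b_i\|$ and $\kappa=1/(8R)$. The sets $\Gamma_i=\{s(z-b_i)\mid s\ge0,\ z\in D\}$ are convex cones. Hence the functions $\sigma_i(v)=\phi_i(v)+\kappa\operatorname{dist}(v,\Gamma_i)$ are continuous and sublinear, and
   $$N(v)=\max\Big\{\kappa\|v\|,\ \max_i\sigma_i(v),\ \max_i\sigma_i(-v)\Big\}$$
   is an equivalent norm. By definition,
   $$N(x-b_i)\ge1+\phi_i(x)+\kappa\operatorname{dist}(x-b_i,\Gamma_i). \tag{7}$$
   For $x\in D$ and $v=x-b_i$, we have $\sigma_i(v)=1+\phi_i(x)\ge7/8$. Every other term in the maximum is at most $1/2+1/8+1/8$. Therefore
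   $$N(x-b_i)=1+\phi_i(x)\qquad\forall x\in D. \tag{8}$$

3. Let $b^*\in E^*$ equal one at $b_1$ and vanish on $E_0$, $b_2$ and $b_3$. Suppose that
   $$x=b_1+s(z-b_1)+e_1=b_2+s'(z'-b_2)+e_2,\qquad z,z'\in D.$$
   Applying $b^*$ gives $1-s=b^*(e_2-e_1)$. Moreover, $x-z=(1-s)(b_1-z)+e_1$. With $c=1+R\|b^*\|$, we conclude that
   $$\operatorname{dist}(x,D)\le c\sum_i\operatorname{dist}(x-b_i,\Gamma_i)\qquad\forall x\in E. \tag{9}$$

4. Fix $0<\delta\le1/2$ with $\delta\max_i\|\phi_i\|<\kappa/(6c)$, and consider the weights
   $$w(p)=(1-\delta)\left(\tfrac13,\tfrac13,\tfrac13\right)+\delta\,(1-p,\ p,\ 0).$$
   Each weight is at least $1/6$. By (7) – (9),
   $$\sum_iw_i(p)N(x-b_i)\ge1+\delta\big[(1-p)\phi_1(x)+p\phi_2(x)\big]+\frac{\kappa}{6c}\operatorname{dist}(x,D),$$
   with equality on $D$. By Lemma 5 and the choice of $\delta$, the right side has the unique minimizer $x_p$ on $E$. So $x_p$ is the unique median for the weights $w(p)$.

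   For general $q$, put $n_i(p)=N(x_p-b_i)$. By (5) and (8), these numbers are positive and continuous in $p$. Give $b_i$ a probability proportional to $w_i(p)\,n_i(p)^{1-q}$. The inequality $u^q-n^q\ge qn^{q-1}(u-n)$ shows that $x_p$ is the unique Fréchet $q$-mean of this law. The law is continuous in $p$, while $a(x_p)=\mathbb I[p\in\mathbb J]$. Lemma 3 completes the proof. □

## APPENDIX

We state here the published results used above.

**Lemma 6** (de Acosta [6]). Let $1<\alpha<2$, and let $W_1,W_2,\dots$ be i.i.d. centered random elements of a separable Hilbert space with $\mathsf E\|W_1\|^\alpha<\infty$. Then $t^{-1/\alpha}\sum_{i\le t}W_i\to0$ almost surely.

**Lemma 7** ([13], Theorems 6.2, 6.4, 7.10 and 13.7). Let $\mathcal W$ be a Polish space.

1. $\mathcal W$ is the union of a countable set and a closed set without isolated points. Every nonempty Polish space without isolated points contains a homeomorphic copy of the Cantor set.
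2. (Hurewicz) If $\mathcal W$ is not σ-compact, it has a closed subset homeomorphic to $\mathbb N^{\mathbb N}$.
3. (Lusin–Souslin) Every Borel subset of $\mathcal W$ is an injective continuous image of a closed subset of $\mathbb N^{\mathbb N}$.

**Lemma 8** (Kadec–Pełczyński, see [1], Theorem 1.5.6). Let a bounded subset of a Banach space have positive distance from zero. If it is not relatively weakly compact, it contains a basic sequence, that is, a Schauder basis of its own closed linear span.

**Lemma 9** (Brown and Purves [4]). Let $K$ be a nonempty compact metric space and $\mathcal W$ a Polish space. Let $H:K\times\mathcal W\to\mathbb R$ be Borel and lower semicontinuous in the first variable. Then there is a Borel map $x:\mathcal W\to K$ with $H(x(w),w)=\min_KH(\bullet,w)$ for all $w$.
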